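# The Joint Nonanticipative Rate Distortion Function with Individual Fidelity Criteria Can Have Exponentially Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint rate distortion function of two memoryless scalar Gaussian sources, with individual square-error fidelity criteria, is given by a formula with a few cases. We show that the joint nonanticipative rate distortion function (NRDF) of Gaussian Markov processes can require exponentially many. For every horizon $n\ge2$ we construct a tuple of scalar time-varying processes whose joint NRDF has at least $2^{n-1}$ smooth pieces, and whose optimal test channels have at least $2^{n-1}$ rank profiles. No scalar tuple with positive definite initial and noise covariances has more than $2^{n+O(\sqrt{n\log n})}$ profiles. Exponential growth in $n$ also holds on a nonempty open set of time-invariant sources of total dimension three. Under any single weighted square-error criterion, the same sources have only $O(n)$ profiles. For stationary sources, the per unit time joint NRDF can have exponentially many pieces in the dimension.

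## I. Introduction

The nonanticipatory epsilon entropy of Gorbunov and Pinsker [2], now usually called the NRDF, is the least mutual information between a source and a causal reproduction that meets a fidelity criterion. It is used

1) to bound the rates of causal and zero-delay codes [3],
2) to bound the data rates needed for feedback control [4], and
3) to design filters with a prescribed accuracy [5].

Charalambous and Stylianou [1] introduced the joint NRDF of a tuple of processes, each with its own fidelity criterion. For Gaussian Markov tuples they reduced it to an optimization over error covariances. They studied the distortion region in which the optimal test channel has full rank at all times, and left the computation in general as an open problem.

Their model for a solution is the formula of Xiao and Luo [6] for memoryless scalar tuples, which divides the distortion plane into a few regions and gives an expression on each. Later work on memoryless sources has the same form [7], [8]. For instance, [8] solves a class of vector sources using seven regions.

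For Gaussian Markov sources, Tanaka et al. [9] showed that the NRDF can be evaluated by semidefinite programming. They also observed numerically that the rank of the optimal test channel tends to decrease as the distortion grows. Stavrou, Tanaka and Tatikonda [10] showed that an earlier reverse water-filling formula is incorrect. We know of no earlier superpolynomial lower bound on the number of regions of an NRDF.

In this paper we determine how many regions a solution of the problem of [1] can need. Exponential lower bounds of this kind are known for parametric quadratic programs [11], [12], and Li, Liu and You [13] obtain such programs from the tent map. There the objective or the constraints are designed for the purpose. Here both are fixed by the information measure, and only the source can be chosen. We show that a tent map nevertheless appears in the optimality conditions. We then follow its orbits by the classical interval covering argument [14].

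### A. Problem Statement and Main Results

Let $X_t=(X_{1,t}^{\mathsf T},X_{2,t}^{\mathsf T})^{\mathsf T}$, with $X_{i,t}\in\mathbb R^{p_i}$ and $p=p_1+p_2$, satisfy

$$X_{t+1}=A_tX_t+W_{t+1},\qquad t=1,\dots,n-1. \tag{I.1}$$

Here $X_1\in G(0,Q_1)$ and $W_t\in G(0,Q_t)$ are independent Gaussian vectors. **Throughout, $Q_t\succ0$ for all $t$.**

The joint NRDF $R(\Delta)$, for $\Delta\in(0,\infty)^2$, is the infimum of $I(X^n;Y^n)$ over causal test channels with $\frac1n\sum_t\mathbf E\|X_{i,t}-Y_{i,t}\|^2\le\Delta_i$, $i=1,2$. By [1, Theorem 4],

$$R(\Delta)=\min\Big\{\frac12\sum_{t=1}^n\log\frac{|S_t|}{|\Sigma_t|}\ :\ D_i\triangleq\frac1n\sum_{t=1}^n\operatorname{tr}\Sigma_t^{(i)}\le\Delta_i,\ i=1,2\Big\}, \tag{I.2}$$

where $\Sigma_t^{(i)}$ is the $i$th diagonal block of $\Sigma_t$, and the minimum is over sequences with

$$0\prec\Sigma_t\preceq S_t,\qquad S_1=Q_1,\qquad S_{t+1}=A_t\Sigma_tA_t^{\mathsf T}+Q_{t+1}. \tag{I.3}$$

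The matrices $S_t$ and $\Sigma_t$ are the prediction and filtering error covariances. The minimizer is unique, as shown in Section II.

**Definition 1.**
(a) The *rank profile* at $\Delta$ is $(r_1,\dots,r_n)$, where $r_t\triangleq\operatorname{rank}(S_t-\Sigma_t)$ at the minimizer.
(b) A *piece* of $R$ is a connected component of the largest open set on which $R$ is twice continuously differentiable.

The number $r_t$ is the rank of the gain $H_t$ in the optimal realization of [1]. If $r_t=0$, nothing is sent at time $t$. The full-rank region studied in [1] is the single profile $(p,\dots,p)$.

Suppose $R$ is described by smooth expressions on connected open regions whose union is dense. Each region lies in one piece, so there are at least as many regions as pieces.

The main results are the following.

**(R1)** For each $n\ge2$, some time-varying scalar tuple has at least $2^{n-1}$ profiles and $2^{n-1}$ pieces (Theorem 2).

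**(R2)** Every scalar tuple has at most $2^{n+O(\sqrt{n\log n})}$ profiles and $2^{O(n)}$ pieces (Theorem 4). The worst-case number of profiles thus has growth rate exactly $2$, although each $r_t$ has three possible values.

**(R3)** Every source in a nonempty open set of time-invariant sources with $(p_1,p_2)=(1,2)$ has at least $1.17^n/4$ profiles and pieces, for all $n\ge6$ (Theorem 3). These sources do not start in their stationary law.

**(R4)** For each $n\ge2$, some stationary source with $p_1=p_2=n$ has a per unit time joint NRDF with at least $2^{n-1}$ pieces (Corollary 1).

**(R5)** Under one weighted criterion, sources with weak memory have monotone ranks and at most $np+1$ profiles (Theorem 1). This covers the sources of (R1) and (R3), so their exponential counts are due to the individual criteria. Without weak memory, rank monotonicity can fail (Example 1).

## II. Optimality Conditions and Sources with Weak Memory

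### A. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, $x^+=\max(x,0)$, and $e_i$ is the $i$th unit vector. Scalar functions act on symmetric matrices through their eigenvalues. A function with Lipschitz constant $c$ then has the same constant in the Frobenius norm [15, Ch. VII].

Constants written as $C$ or $O(\cdot)$ depend only on $p$. In particular, they do not depend on $n$ or $t$.

### B. A Forward-Backward Recursion

For weights $\Lambda_t\succeq0$ define

$$J\triangleq\sum_{t=1}^n\big(\log|S_t|-\log|\Sigma_t|+\operatorname{tr}\Lambda_t\Sigma_t\big).$$

Let $g(x)=\min(1,1/x)$ and $h(x)=\min(1,x)$. For $S\succ0$ and $P\succeq0$, put $M=S^{1/2}PS^{1/2}$ and

$$\Phi(S,P)\triangleq S^{1/2}g(M)S^{1/2},\qquad \Psi(S,P)\triangleq S^{-1/2}h(M)S^{-1/2}.$$

The next lemma is essentially known; see [5], [9], [16]. We include a proof because the stationarity condition displayed in [1, Theorem 5(i)] omits the dependence of $S_{t+1}$ on $\Sigma_t$.

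**Lemma 1** (Optimality conditions).
(a) $J$ is strictly convex and has a unique minimizer subject to (I.3). The minimizer is a Lipschitz function on each bounded set of weights.
(b) A sequence $(\Sigma_t)$ is the minimizer if and only if, with $S_t$ as in (I.3) and $P_n=\Lambda_n$,

$$\Sigma_t=\Phi(S_t,P_t),\qquad \Pi_t=\Psi(S_t,P_t),\qquad P_t=\Lambda_t+A_t^{\mathsf T}\Pi_{t+1}A_t. \tag{II.1}$$

In particular, $r_t$ is the number of eigenvalues of $M_t\triangleq S_t^{1/2}P_tS_t^{1/2}$ that exceed $1$.

*Proof.* (a) The Hessian of $\log|A\Sigma A^{\mathsf T}+Q|-\log|\Sigma|$ in a direction $\delta\neq0$ is

$$\operatorname{tr}\big[(\Sigma^{-1}\delta)^2\big]-\operatorname{tr}\big[(F\delta)^2\big],\qquad F=A^{\mathsf T}(A\Sigma A^{\mathsf T}+Q)^{-1}A.$$

It is positive because $0\preceq F\prec\Sigma^{-1}$.

Feasible sequences are bounded, each $\log|S_t|-\log|\Sigma_t|$ is nonnegative, and $S_t\succeq Q_t$. Hence the rate has compact convex sublevel sets. For bounded weights all minimizers lie in one such set. On it the Hessian is uniformly positive definite, which gives the Lipschitz property.

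(b) Small multiples of $I$ are strictly feasible, so the Kuhn-Tucker conditions are necessary and sufficient. They read

$$\Sigma_t^{-1}-\Theta_t=\Lambda_t+A_t^{\mathsf T}(S_{t+1}^{-1}-\Theta_{t+1})A_t,\qquad\Theta_t\succeq0,\qquad\Theta_t(S_t-\Sigma_t)=0, \tag{II.2}$$

where the term containing $A_t$ is absent for $t=n$. Put $\Pi_t=S_t^{-1}-\Theta_t$, and let $P_t$ be the right side of the first equation. That equation becomes

$$M_t-I=\big(S_t^{1/2}\Sigma_t^{-1}S_t^{1/2}-I\big)-S_t^{1/2}\Theta_tS_t^{1/2}.$$

The other conditions say that the two terms on the right are positive semidefinite with zero product. Equivalently, they are the positive and negative parts of $M_t-I$. This is (II.1), and $P_t\succeq0$ follows by backward induction. ∎

The same convexity and compactness give a unique solution of (I.2). Now take $\Lambda_t=\operatorname{diag}(\lambda_1I_{p_1},\lambda_2I_{p_2})$, and write $D(\lambda)=(D_1,D_2)$ for the distortions of the minimizer of $J$. That minimizer solves (I.2) at $\Delta=D(\lambda)$. Conversely, by Slater's condition, every solution of (I.2) arises from some multiplier $\lambda\in[0,\infty)^2$. Where $R$ is differentiable, the multiplier is unique and equals $-\frac2n\nabla R(\Delta)$.

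The function $e^{2R}$ is semialgebraic, so the union of the pieces is dense.

We call the weights *critical* if some $M_t$ has the eigenvalue $1$. Near noncritical weights the profile is constant.

We also use *scaled tuples*, in which $X_{2,t}$ is replaced by $\sqrt{\eta_t}X_{2,t}$, with $\eta_1=1$ and $0<\eta_t\le1$. A scaled tuple is again of the form (I.1). Its problem (I.2) is that of the original source with the weights $\operatorname{diag}(\lambda_1I_{p_1},\eta_t\lambda_2I_{p_2})$, and we compute in the original coordinates.

### C. Structural Properties under Weak Memory

A source has *weak memory* if

$$\tfrac18I\preceq Q_t\preceq8I\quad\text{for all }t,\qquad\alpha\triangleq\max_t\|A_t\|^2\le\alpha_0,$$

where $\alpha_0>0$ is a sufficiently small constant depending only on $p$. Since $\Sigma_t\preceq S_t$ and $0\preceq\Pi_t\preceq S_t^{-1}$, such a source satisfies, for all weights,

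$$\tfrac18I\preceq S_t\preceq16I,\qquad S_t=Q_t+O(\alpha),\qquad P_t=\Lambda_t+O(\alpha). \tag{II.3}$$

**Theorem 1** (One criterion). Let the source have weak memory. Fix $\Lambda_t\succeq0$, and consider the weights $e^s\Lambda_t$, $s\in\mathbb R$.

(a) Each $r_t$ is nondecreasing in $s$, and at most $np$ values of $s$ are critical. Hence any single weighted square-error criterion produces at most $np+1$ profiles.

(b) The function $E(s)\triangleq\sum_t\operatorname{tr}(e^s\Lambda_t\Sigma_t)$ is not differentiable at any critical $s$.

*Proof.* (a) Write $P_t=e^s\Lambda_t+B_t$, so that $B_t=O(\alpha)$. To obtain bounds that are uniform in the weights, we work with

$$N_t\triangleq(I+M_t)^{-1}=S_t^{-1/2}\big(S_t^{-1}+B_t+e^s\Lambda_t\big)^{-1}S_t^{-1/2},$$

regarded as a function of $(S_t,B_t,s)$. By (II.3), its partial derivatives in $S_t$ and $B_t$ are $O(1)$. Its partial derivative in $s$ is

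$$-N_t\big(M_t-S_t^{1/2}B_tS_t^{1/2}\big)N_t=-N_t(I-N_t)+O(\alpha).$$

As functions of $y=1/(1+x)$, both $g(x)$ and $h(x)$ are $4$-Lipschitz, and they are smooth except at $y=1/2$. Thus $\Sigma_t$, $\Pi_t$ and $\operatorname{tr}h(M_t)$ are $C$-Lipschitz functions of $(S_t,B_t,s)$. They are smooth wherever $M_t$ does not have the eigenvalue $1$.

Along the optimal path, all these quantities and the ordered eigenvalues of $N_t$ are locally Lipschitz and semialgebraic in $e^s$. They therefore have one-sided derivatives in $s$, which we denote by a dot.

By (I.3) and (II.1), the number $m=\max_t(\|\dot S_t\|+\|\dot B_t\|)$ satisfies $m\le C\alpha(m+1)$, so $m=O(\alpha)$. Hence $\dot N_t=-N_t(I-N_t)+O(\alpha)$. By Weyl's inequality, each ordered eigenvalue $y$ of $N_t$ satisfies

$$\dot y=-y(1-y)+O(\alpha). \tag{II.4}$$

Each of these $np$ eigenvalues therefore meets $1/2$ at most once, and crosses it downwards. This proves (a).

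(b) Fix a critical $s$, and let $k\ge1$ be the number of times $t$ at which $M_t$ has the eigenvalue $1$. Let $[\,\cdot\,]$ denote the right derivative minus the left derivative. Put $\sigma_t=\|[S_t]\|+\|[B_t]\|$ and $\sigma=\sum_t\sigma_t$.

At the $k$ critical times, $[\Sigma_t]$ and $[\Pi_t]$ are $O(1)$. At all other times, $[\Sigma_t]$, $[\Pi_t]$ and $[\operatorname{tr}h(M_t)]$ are $O(\sigma_t)$ by smoothness. Hence $\sigma\le C\alpha(\sigma+k)$, and so $\sigma=O(\alpha k)$.

Since $xg(x)=h(x)$,

$$E=\sum_t\operatorname{tr}h(M_t)-\sum_t\operatorname{tr}B_t\Sigma_t.$$

The second sum, and the noncritical terms of the first, contribute $O(\alpha k)$ to $[E]$. At a critical time, (II.4) shows that an eigenvalue $y\ne1/2$ contributes $O(\alpha)$. An eigenvalue $y=1/2$ contributes left derivative $1+O(\alpha)$ and right derivative $0$. Therefore $[E]\le-k(1-C\alpha)<0$. ∎

The next lemma converts profiles into pieces.

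**Lemma 2** (Profiles and pieces). Consider a scaled tuple obtained from a source with weak memory. Suppose that $e_1$ is a coordinate of the first process and $e_2$ a coordinate of the second. Call $\lambda\in(0,\infty)^2$ *regular* if

(i) it is noncritical,
(ii) the range of $S_1-\Sigma_1$ contains a vector at distance less than $1/10$ from $e_2$, and
(iii) for some $t$, the range of $S_t-\Sigma_t$ contains a vector at distance less than $1/10$ from $e_1$.

Then the profile of a regular $\lambda$ is optimal on a nonempty open set of distortion pairs, and on the whole of some piece.

*Proof.* Regularity and the profile persist in a neighborhood of $\lambda$. We first show that $D(\cdot)$ is injective there.

If $D(\lambda')=D(\lambda'')$, the two minimizers coincide. Subtracting the two copies of (II.2) gives $\delta\Theta_t=-\delta\Lambda_t+A_t^{\mathsf T}\delta\Theta_{t+1}A_t$. Hence $\delta\Theta_t=-\delta\Lambda_t+O(\alpha d)$, where $d=\max_i|\lambda_i'-\lambda_i''|$. Also, $\delta\Theta_t$ annihilates the range of $S_t-\Sigma_t$. Conditions (ii) and (iii) give $d\le(1/10+C\alpha)d$, so $d=0$.

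By invariance of domain, the image of the neighborhood under $D$ is open. It therefore meets some piece $\mathcal U$. On $\mathcal U$, the map $\ell(\Delta)=-\frac2n\nabla R(\Delta)$ is $C^1$ and takes values in $[0,\infty)^2$. The open set $\mathcal U_+=\{\Delta\in\mathcal U:\ell_1>0,\ \ell_2>0\}$ is nonempty.

On $\mathcal U_+$, complementary slackness gives $D(\ell(\Delta))=\Delta$. Since $D$ is Lipschitz on bounded sets, the Jacobian of $\ell$ is nonsingular on the closure of $\mathcal U_+$ in $\mathcal U$. At such a point $\ell$ is an open map, so its value cannot lie on the boundary of the quadrant. Thus $\mathcal U_+$ is also closed in $\mathcal U$, and $\mathcal U_+=\mathcal U$.

It follows that $D$ is $C^1$ on the connected open set $\ell(\mathcal U)$. Along the ray through a point $\lambda'$ of this set, $E(s)=ne^s\lambda'\cdot D(e^s\lambda')$, which is differentiable at $s=0$. By Theorem 1(b), $\ell(\mathcal U)$ contains no critical point. The profile is therefore constant on $\mathcal U$. ∎

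## III. Tuples of Gaussian Markov Processes with Exponentially Many Pieces

Both constructions place the first multiplier at the threshold where sending $X_{1,t}$ becomes worthwhile. The deviation of $S_t$ from a reference value then follows a tent map, up to a small error. The second multiplier selects the starting point of the orbit.

In this section $\epsilon>0$ is smaller than a suitable absolute constant, and $A_t=O(\sqrt\epsilon)$.

**Lemma 3** (Expansion at the threshold). Let $\Lambda_0=\operatorname{diag}(1,l_2,\dots,l_p)$ with $0\le l_i\le1/2$. Suppose $(K,L)$ and $(S,P)=(K+U,L+V)$ are both within $O(\epsilon)$ of $(I,\Lambda_0)$, and the largest eigenvalue of $KL$ is $1$. Let $\nu$ be the largest eigenvalue of $SP$, and put $w=\|U\|+\|V\|$. Then the other eigenvalues of $SP$ are less than $1$, and

$$\begin{aligned}\nu-1&=U_{11}+V_{11}+O(\epsilon w),\\ \Phi(S,P)-K&=U-(U_{11}+V_{11})^+e_1e_1^{\mathsf T}+O(\epsilon w),\\ \Psi(S,P)-L&=O(w).\end{aligned}$$

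If $\nu>1$, the range of $S-\Phi(S,P)$ is spanned by a vector $e_1+O(\epsilon)$.

*Proof.* Near $(I,\Lambda_0)$ the largest eigenvalue is simple and smooth, uniformly in the $l_i$. Its derivative at $(I,\Lambda_0)$ is $(U,V)\mapsto U_{11}+V_{11}$. The mean value theorem gives the first formula.

Let $v=e_1+O(\epsilon)$ be the top unit eigenvector of $S^{1/2}PS^{1/2}$. Then

$$\Phi=S-\frac{(\nu-1)^+}{\nu}S^{1/2}vv^{\mathsf T}S^{1/2},\qquad\Psi=P-(\nu-1)^+S^{-1/2}vv^{\mathsf T}S^{-1/2},$$

and the remaining claims follow. ∎

We shall also use the following *covering property*. If a continuous function on a compact interval takes all values in a compact interval $\mathcal I$, then it maps some compact subinterval onto $\mathcal I$.

### A. A Tuple of Scalar Processes

**Theorem 2** (Every transmission schedule is optimal). For each $n\ge2$ there is a scaled tuple with $p_1=p_2=1$, obtained from a time-varying source with weak memory, with the following properties.

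(a) For every nonzero word $(r_2,\dots,r_n)\in\{0,1\}^{n-1}$, the profile $(1,r_2,\dots,r_n)$ is optimal on a nonempty open set of distortion pairs.

(b) There are at least $2^{n-1}$ profiles and at least $2^{n-1}$ pieces.

*Proof.* *The source.* Let $a=(1,1)^{\mathsf T}$, $b=(3,-1)^{\mathsf T}$ and $A_t=A=\sqrt\epsilon\,ab^{\mathsf T}$. Define

$$L_n=e_1e_1^{\mathsf T},\qquad L_t=e_1e_1^{\mathsf T}+A^{\mathsf T}L_{t+1}A\quad(2\le t<n).$$

Let $K_1=I$. For $t\ge2$, let $K_t$ be $I$ divided by the largest eigenvalue of $L_t$. Put

$$Q_1=\operatorname{diag}(1/2,\,7),\qquad Q_{t+1}=K_{t+1}-AK_tA^{\mathsf T}+2\epsilon^taa^{\mathsf T}.$$

For $t\ge2$ we have $L_t=e_1e_1^{\mathsf T}+O(\epsilon)$, and both $K_t$ and $Q_t$ are $I+O(\epsilon)$. So the source has weak memory.

We first use the weights

$$\Lambda_1=\operatorname{diag}(1,1/\theta),\qquad\Lambda_t=e_1e_1^{\mathsf T}\quad(t\ge2),\qquad\theta\in[2,5].$$

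For $t\ge2$ put $U_t=S_t-K_t$ and $V_t=P_t-L_t$. By (II.3), Lemma 3 applies at each such $t$. By (I.3),

$$U_{t+1}=\epsilon^tz_{t+1}aa^{\mathsf T},\qquad z_{t+1}\triangleq2+\epsilon^{1-t}\,b^{\mathsf T}(\Sigma_t-K_t)b. \tag{III.1}$$

Each $z_t$ is continuous in $\theta$.

*The first step.* We have $M_1=\operatorname{diag}(1/2,7/\theta)+O(\epsilon)$. So time $1$ is not critical, $r_1=1$, and $\Sigma_1=\operatorname{diag}(1/2,\theta)+O(\epsilon)$. The range of $S_1-\Sigma_1$ is spanned by $e_2+O(\epsilon)$. By (III.1), $z_2=\theta-7/2+O(\epsilon)$, which takes all values in $[-1,1]$.

*The influence of the future.* Let $u_t=\|U_t\|$ and $v_t=\|V_t\|$. We have $V_n=0$ and $V_t=A^{\mathsf T}(\Pi_{t+1}-L_{t+1})A$. By Lemma 3, for $2\le t<n$,

$$u_{t+1}\le C\epsilon(u_t+v_t+\epsilon^{t-1}),\qquad v_t\le C\epsilon(u_{t+1}+v_{t+1}).$$

We claim that

$$v_t\le\epsilon(u_t+\epsilon^{t-1}). \tag{III.2}$$

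This holds for $t=n$. If it holds for $t+1$, then

$$v_t\le C\epsilon(2u_{t+1}+\epsilon^{t+1})\le2C^2\epsilon^2(u_t+v_t+\epsilon^{t-1})+C\epsilon^{t+2},$$

which gives (III.2) for small $\epsilon$.

*The tent map.* Suppose $|z_t|\le1$. Then $u_t=O(\epsilon^{t-1})$ and $v_t=O(\epsilon^t)$. By Lemma 3, the largest eigenvalue of $M_t$ is $1+\epsilon^{t-1}(z_t+O(\epsilon))$. Since $(b^{\mathsf T}a)^2=4$ and $b_1^2=9$, the same lemma gives

$$z_{t+1}=f(z_t)+O(\epsilon),\qquad f(z)=2+4z-9z^+. \tag{III.3}$$

Let $\mathcal I_0=[-1,-1/10]$ and $\mathcal I_1=[1/10,1]$. If $z_t\in\mathcal I_j$, then time $t$ is not critical and $r_t=j$. Moreover,

$$f(\mathcal I_0)=[-2,\,8/5],\qquad f(\mathcal I_1)=[-3,\,3/2].$$

So if $z_t$ maps an interval of values of $\theta$ onto $\mathcal I_0$ or $\mathcal I_1$, then $z_{t+1}$ takes all values in $[-1,1]$ on that interval. For any word $(r_2,\dots,r_n)$, the covering property now gives nested intervals, and hence a $\theta$ with $z_t\in\mathcal I_{r_t}$ for all $t\ge2$.

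*Restoring the second weight.* We have found finitely many noncritical weight sequences. By continuity, they remain noncritical with the same profiles when $\Lambda_t$ is replaced by $\operatorname{diag}(1,\eta/\theta)$ for $t\ge2$, for a small enough $\eta>0$ depending on $n$. These are the weights of the scaled tuple with $\eta_t=\eta$ for $t\ge2$, at $\lambda=(1,1/\theta)$.

For a nonzero word, this $\lambda$ is regular, by the first step and the last claim of Lemma 3. Lemma 2 gives (a), together with $2^{n-1}-1$ distinct pieces. For large $\Delta_1$ and $\Delta_2$, the rate and the profile are zero. This supplies one more profile and one more piece. ∎

### B. An Open Set of Time-Invariant Sources

The source of Theorem 2 is tuned to its horizon. With one more dimension this is unnecessary: a third state coordinate supplies the term that $2\epsilon^taa^{\mathsf T}$ supplied above. Define

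$$a=\begin{pmatrix}1\\5/2\\0\end{pmatrix},\quad b=\begin{pmatrix}3\\-1\\0\end{pmatrix},\quad c=\begin{pmatrix}1\\3\\1\end{pmatrix},\quad\bar A=ab^{\mathsf T}+ce_3^{\mathsf T}=\begin{pmatrix}3&-1&1\\15/2&-5/2&3\\0&0&1\end{pmatrix}.$$

Note that $b^{\mathsf T}a=1/2$ and $b^{\mathsf T}c=0$. Let $\mathrm{Fib}(m)$ be the Fibonacci numbers, with $\mathrm{Fib}(1)=\mathrm{Fib}(2)=1$.

**Theorem 3** (Time-invariant sources). There is an $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. Let $(p_1,p_2)=(1,2)$, let $A_t=A$, and let $Q_t=Q$ for $t\ge2$, where

$$\|\epsilon^{-1/2}A-\bar A\|<\epsilon,\qquad\|Q-I\|<\epsilon,\qquad\|Q_1-\operatorname{diag}(1/2,7,2)\|<\epsilon.$$

Then the source has weak memory. For every $n\ge6$, it has at least $\mathrm{Fib}(\lfloor n/3\rfloor)\ge1.17^n/4$ profiles and at least as many pieces.

*Proof.* *The multipliers.* Weak memory is immediate. Let $K$ and $L$ solve

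$$K=AKA^{\mathsf T}+Q,\qquad L=A^{\mathsf T}LA+\operatorname{diag}(\lambda_1,\lambda_2,\lambda_2).$$

For $\theta\in[4,6]$ take $\lambda=\mu(\theta)(1,1/\theta)$, where $\mu(\theta)$ makes the largest eigenvalue of $KL$ equal to $1$. Since $L$ is linear in $\lambda$, the function $\mu$ is well defined and continuous, and $\mu=1+O(\epsilon)$.

For $t\ge2$, Lemma 3 applies with $U_t=S_t-K$ and $V_t=P_t-L$. We have

$$U_{t+1}=A(\Sigma_t-K)A^{\mathsf T},\qquad V_t=A^{\mathsf T}(\Pi_{t+1}-L)A,\qquad V_n=O(\epsilon).$$

*The influence of the future.* With $u_t$ and $v_t$ as before, $u_{t+1}\le C\epsilon(u_t+v_t)$, $v_t\le C\epsilon(u_{t+1}+v_{t+1})$ and $v_n\le C\epsilon$. Backward induction gives

$$v_t\le\epsilon u_t+(2C\epsilon)^{n-t+1}.$$

Indeed, this bound at $t+1$ implies $v_t\le2C^2\epsilon^2(u_t+v_t)+\frac12(2C\epsilon)^{n-t+1}$, from which the bound at $t$ follows.

Let $m=\lfloor n/3\rfloor$. For $t\le m$ we have $n-t+1\ge2t$, and so

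$$v_t\le\epsilon u_t+(\epsilon/2)^t,\qquad2\le t\le m. \tag{III.4}$$

*An invariant set.* Put

$$Z(z)=(z-1)aa^{\mathsf T}+cc^{\mathsf T},\qquad\Gamma=ac^{\mathsf T}+ca^{\mathsf T}-2aa^{\mathsf T}.$$

The $(1,1)$ and $(3,3)$ entries of $Z(z)$ are $z$ and $1$, and those of $\Gamma$ vanish. Also $b^{\mathsf T}Z(z)e_3=0$ and $b^{\mathsf T}\Gamma e_3=1/2$. For a symmetric $Y$ with $Y_{33}=1$ and $b^{\mathsf T}Ye_3=\beta$, direct expansion gives

$$\bar AY\bar A^{\mathsf T}=Z(1+b^{\mathsf T}Yb+2\beta)+\beta\Gamma. \tag{III.5}$$

Define $\kappa_t=(U_t)_{33}$, $\hat U_t=U_t/\kappa_t$, $z_t=(\hat U_t)_{11}$ and $\beta_t=b^{\mathsf T}\hat U_te_3$. Consider the conditions

$$\kappa_t\ge(\epsilon/2)^{t-1},\qquad|\beta_t|\le\sqrt\epsilon,\qquad\|\hat U_t-Z(z_t)\|\le(1+\|\Gamma\|)\sqrt\epsilon. \tag{III.6}$$

At time $1$ we have $M_1=\operatorname{diag}(1/2,7/\theta,2/\theta)+O(\epsilon)$. So this time is not critical, $r_1=1$, and $\Sigma_1=\operatorname{diag}(1/2,\theta,2)+O(\epsilon)$. The range of $S_1-\Sigma_1$ is spanned by $e_2+O(\epsilon)$. Applying (III.5) to $Y=\operatorname{diag}(-1/2,\theta-1,1)$ gives

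$$U_2=\epsilon\big(Z(\theta-9/2)+O(\epsilon)\big).$$

Thus (III.6) holds at $t=2$, and $z_2=\theta-9/2+O(\epsilon)$.

Now suppose (III.6) holds at some $t\le m$, with $|z_t|\le3$. Then $\hat U_t=O(1)$, and (III.4) gives $v_t=O(\epsilon\kappa_t)$. By Lemma 3, the largest eigenvalue of $M_t$ is $1+\kappa_t(z_t+O(\epsilon))$, and

$$U_{t+1}=\epsilon\kappa_t\big(\bar AY\bar A^{\mathsf T}+O(\epsilon)\big),\qquad Y=\hat U_t-z_t^+e_1e_1^{\mathsf T}.$$

Here $Y_{33}=1$, $b^{\mathsf T}Ye_3=\beta_t$ and $b^{\mathsf T}Yb=(z_t-1)/4-9z_t^++O(\sqrt\epsilon)$. By (III.5),

$$\kappa_{t+1}=\epsilon\kappa_t(1+O(\epsilon)),\qquad\beta_{t+1}=\beta_t/2+O(\epsilon),\qquad\hat U_{t+1}=Z(z_{t+1})+\beta_t\Gamma+O(\epsilon).$$

So (III.6) holds at $t+1$, and

$$z_{t+1}=f(z_t)+O(\sqrt\epsilon),\qquad f(z)=\tfrac34+\tfrac14z-9z^+.$$

*Counting.* Let $\mathcal I_0=[-3,-1/2]$ and $\mathcal I_1=[1/70,1/2]$. If $t\le m$, (III.6) holds and $z_t\in\mathcal I_j$, then time $t$ is not critical and $r_t=j$. We have

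$$f(\mathcal I_0)=[0,\,5/8],\qquad f(\mathcal I_1)=[-29/8,\,5/8].$$

The first interval contains $\mathcal I_1$ in its interior. The second contains both $\mathcal I_0$ and $\mathcal I_1$ in its interior. Also, $z_2$ takes all values in $\mathcal I_1$.

By the covering property, every binary word $(r_2,\dots,r_m)$ with $r_2=1$ and no two consecutive zeros occurs for some $\theta$, with none of the times $1,\dots,m$ critical. There are $\mathrm{Fib}(m)$ such words.

By Theorem 1(a), an arbitrarily small rescaling of $\lambda$ makes the later times noncritical as well, and it does not change the word. The resulting $\lambda$ is regular because $r_2=1$. Lemma 2 gives the count. Finally, with $\varphi=(1+\sqrt5)/2$, we have $\mathrm{Fib}(m)\ge\varphi^{m-2}\ge\varphi^{(n-8)/3}\ge1.17^n/4$. ∎

### C. The Per Unit Time Limit

A source of horizon $n$ defines a stationary *stacked source* with state $(Z_{1,\tau},\dots,Z_{n,\tau})$ at time $\tau$. The vectors $Z_{1,\tau}\in G(0,Q_1)$ are independent over $\tau$, and

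$$Z_{t+1,\tau+1}=A_tZ_{t,\tau}+W_{t+1,\tau+1},$$

with independent $W_{t,\tau}\in G(0,Q_t)$. Its $i$th process collects the $i$th components of all the blocks.

**Corollary 1.** For each $n\ge2$ there is a stationary Gaussian Markov tuple with $p_1=p_2=n$ whose per unit time joint NRDF has at least $2^{n-1}$ pieces.

*Proof.* Stack the tuple of Theorem 2, and let $R_T$ be the joint NRDF of the stacked source at horizon $T\ge n$. The blocks with a fixed value of $\tau-t$ form independent strings. Of these, $T-n+1$ are full copies of the original source and $2(n-1)$ are shorter.

For each $\lambda$, the direct sum of the solutions of (II.1) for the strings solves (II.1) for the stacked source. Hence the optimal covariances are block diagonal, and rates and distortions add over the strings. Convexity of $R$ gives the lower bound in

$$(T-n+1)\,R\Big(\frac{T\Delta}{T-n+1}\Big)\le R_T(n\Delta)\le(T-n+1)R(\Delta)+c(\Delta).$$

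For the upper bound, reproduce every string with average distortions at most $\Delta$. The shorter strings then cost a finite amount $c(\Delta)$ that does not depend on $T$. Since $R$ is continuous, $R_T(n\Delta)/T\to R(\Delta)$. ∎

**Remark 1.** The pieces we have constructed are thin. In Theorem 2, the information sent at time $t\ge2$ is of order at most $\epsilon^{t-1}$. The results limit exact region-by-region formulas, and methods that visit every region. They do not obstruct numerical evaluation by semidefinite programming.

## IV. Upper Bounds and an Example

Counting the possible ranks gives at most $(p+1)^n$ profiles. This can be improved, because a time of full rank separates the past from the future.

We use two results of real algebraic geometry [17, Chs. 5, 11 and 14]. In both, $l\le3$ and $d\ge2$.

**(F1)** Let $F$ be a real polynomial of degree at most $d$ in $l+N$ variables. Then $\{x\in\mathbb R^l:\exists y\ F(x,y)=0\}$ is a Boolean combination of sign conditions on $d^{O(N)}$ polynomials of degree $d^{O(N)}$.

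**(F2)** For $m$ polynomials of degree at most $d$ in $l$ variables, there is a cylindrical decomposition of $\mathbb R^l$ into $(md)^{O(1)}$ cells, on each of which every polynomial has constant sign. Its sections over open cells are graphs of analytic functions.

**Theorem 4** (Upper bounds). For every source (I.1) of dimension $p$ and horizon $n\ge2$:

(a) there are at most $p^n\,2^{C\sqrt{n\log n}}$ profiles;

(b) there are at most $2^{Cn}$ pieces.

*Proof.* (a) It suffices to count the profiles as $\lambda$ ranges over $[0,\infty)^2$. Up to a constant, $J=\sum_tj_t(\Sigma_t)$, where

$$j_t(\Sigma)=\log|A_t\Sigma A_t^{\mathsf T}+Q_{t+1}|-\log|\Sigma|+\operatorname{tr}\Lambda_t\Sigma,$$

and the first term is omitted for $t=n$.

*Block problems.* For $1\le s<s'\le n+1$, consider minimizing $\sum_{s\le t<s'}j_t$ over $\Sigma_t\succ0$. The constraints are $\Sigma_t\preceq S_t$ for $s<t<s'$, together with $\Sigma_1\preceq Q_1$ if $s=1$. Let $w_{s,s'}(\lambda)$ be the word $(r_t)_{s<t<s'}$ of the minimizer, or the symbol "undefined" if there is no minimizer.

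Call $t$ a *cut* if $t=1$, $t=n+1$ or $r_t=p$. If $s$ and $s'$ are cuts, the constraints linking the block to the other times are slack. The restriction of the optimal sequence is then a local minimizer of the block problem. By strict convexity it is the unique minimizer, so the profile between $s$ and $s'$ is $w_{s,s'}(\lambda)$.

*Short blocks.* Fix $k\ge1$, and consider the table of all words $w_{s,s'}(\lambda)$ with $s'-s\le k$. The condition $w_{s,s'}(\lambda)=w$ says that the Kuhn-Tucker conditions of the block have a solution with prescribed ranks.

This can be written as $O(k)$ polynomial equations of degree $O(1)$ in $O(k)$ auxiliary variables. To do so, introduce variables for the inverse matrices, and write each semidefinite matrix as $GG^{\mathsf T}$. Impose rank $r>0$ by taking $G$ with $r$ columns and adding the equation $y\,|G^{\mathsf T}G|=1$. Summing the squares of the equations gives a single equation.

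By (F1), the condition is decided by the signs of $2^{O(k)}$ polynomials in $\lambda$ of degree $2^{O(k)}$. There are at most $nk(p+1)^k$ triples $(s,s',w)$. By (F2), the table takes at most $(n2^k)^{O(1)}$ values.

*Encoding a profile.* Select cuts greedily, starting at $1$. From $s$, move to the last cut in $(s,s+k]$ if there is one, and otherwise to the next cut. Any two consecutive moves advance by more than $k$, so there are at most $2n/k+2$ moves.

A move longer than $k$ passes over no cut, so the ranks it passes over lie in $\{0,\dots,p-1\}$. The profile is determined by $r_1$, the selected cuts, the table, and the ranks inside the long moves. The number of profiles is therefore at most

$$(p+1)\,(n+1)^{2n/k+2}\,(n2^k)^{O(1)}\,p^n.$$

Taking $k=\lceil\sqrt{n\log n}\,\rceil$ proves (a).

(b) Encode the Kuhn-Tucker conditions of (I.2) in the same way, adding variables for the partial products of $|S_t|/|\Sigma_t|$. The graph of $e^{2R}$ in $\mathbb R^3$ is then the projection of the zero set of one polynomial of degree $O(1)$ in $O(n)$ variables. By (F1) and (F2), $R$ is analytic on each of $2^{O(n)}$ open cells whose union is dense. Every piece contains one of these cells. ∎

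**Remark 2.** For $p_1=p_2=1$, Theorems 2 and 4 place the largest possible number of profiles between $2^{n-1}$ and $2^{n+C\sqrt{n\log n}}$. The largest possible number of pieces is $2^{\Theta(n)}$.

Finally, we show that weak memory cannot be dropped from Theorem 1(a).

**Example 1** (A smaller distortion can need a smaller rank). The proof of Lemma 1 allows the dimension to vary with $t$. Take $n=3$ with dimensions $1,2,1$, and let $a=(1,1/4)^{\mathsf T}$ and $u=(0.998,\,0.06)^{\mathsf T}$. Put

$$A_1=a,\quad A_2=u^{\mathsf T},\quad Q_1=2,\quad Q_2=\operatorname{diag}(2,\tfrac12)-aa^{\mathsf T},\quad Q_3=1-u_1^2-\tfrac12u_2^2=0.002196.$$

Use the weights $\mu\Lambda_t$, where $\Lambda_1=7/16$, $\Lambda_2=I-uu^{\mathsf T}$ and $\Lambda_3=1$. All the $Q_t$ and $\Lambda_t$ are positive definite.

If $r_1=1$ and $r_3=0$, then $\Pi_3=\mu$ and $P_2=\mu I$. With $\sigma=\Sigma_1$, the recursion (II.1) reduces to

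$$M_2=\mu\big(\operatorname{diag}(2,\tfrac12)+(\sigma-1)aa^{\mathsf T}\big),\qquad\frac1\sigma=\mu\Big(\frac7{16}+a^{\mathsf T}g(M_2)a\Big),\qquad M_3=u^{\mathsf T}h(M_2)u+\mu Q_3.$$

At $\mu=1$ the solution is $\sigma=1$, with $M_1=2$, $M_2=\operatorname{diag}(2,1/2)$ and $M_3=1$.

The divided differences of $g$ and $h$ at $(2,1/2)$ are $-1/3$ and $1/3$, and $g'(2)=-1/4$. Differentiating the middle equation in $\mu$ gives $-\sigma'=\frac12-\frac7{24}\sigma'$. By the implicit function theorem there is a locally unique smooth branch, with $\sigma'=-12/17$. Along it,

$$M_3'=\tfrac{31}{68}u_2^2-\tfrac2{17}u_1u_2+Q_3<-0.003.$$

For $\mu$ slightly above $1$ we have $M_3<1$, so the branch is optimal and the profile is $(1,1,0)$. For $\mu$ slightly below $1$, continuity gives $r_1=r_2=1$. If $r_3$ were $0$, the minimizer would lie on the branch, where $M_3>1$, a contradiction. So the profile is $(1,1,1)$.

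Stacking gives a stationary source of dimension four. The direct sum of the three $\Sigma_t$ is a time-independent solution of (II.1), so it satisfies the Kuhn-Tucker conditions of the stationary program [9, (27)]. The optimal rank therefore falls from $3$ to $2$ as the allowed distortion decreases. A linear change of coordinates turns the weighted criterion into the ordinary square error. Thus the tendency observed numerically in [9] is not a general law.

## V. Conclusions and Open Problems

The region-by-region solution of the memoryless scalar problem has no counterpart of subexponential size for general Gaussian Markov tuples. For scalar tuples with time-varying coefficients, the worst-case number of rank profiles is $2^{n+o(n)}$. For time-invariant sources of dimension three, exponential growth persists under perturbation of the source. In both constructions the second fidelity criterion is essential.

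Three questions remain open. We do not know whether a scalar tuple with constant coefficients, as in [1, Example 1], can have exponentially many pieces. We do not know whether the base $p$ in Theorem 4(a) is attained for $p\ge3$. Nor have we determined how many profiles a single criterion can produce without weak memory.
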